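# A COMPUTATIONAL LOWER BOUND FOR SEPARATION OF CONVOLUTIVE MIXTURES OF THREE INDEPENDENT SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper concerns the cost of maximizing the trispectral contrasts of Pesquet, Chen and Petropulu. We consider noiseless paraunitary mixtures of independent white sources. The filter order, source memory and eighth moments are at most $m$, and the source trispectra have modulus at least $\gamma\le1/m$ on a 2D slice. When the contrast is well conditioned, maximizing it nearly separates the sources from polynomially many samples in $m$, whatever the value of $\gamma$. We prove that for three sources, unless NP = RP, no polynomial-time algorithm using fewer than a constant times $\gamma^{-2}$ samples does appreciably better than chance on all such mixtures. Both the exponent 2 and the number of sources are optimal.

## 1. INTRODUCTION

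Separating a convolutive mixture frequency by frequency leaves one unknown permutation at each frequency. These permutations can be aligned by means of polyspectra [3] or envelope correlations [4]. Pesquet, Chen and Petropulu [1] showed that a single criterion, integrated over frequency, removes the ambiguity even for non-i.i.d. sources. Their key assumption, A5, asks only that the source trispectra be nonzero almost everywhere on a slice. The approach was developed further in [2].

We ask whether this guarantee can be strengthened to an efficient algorithm. For two sources it can. For three it cannot, unless NP = RP. We construct mixtures that satisfy A1–A5 of [1] exactly, and on which near-maximizers of the contrast nearly separate the sources. Yet making any white output draw appreciably more than a third of its power from one source is intractable. The obstacle disappears once the record is long enough to resolve the smallest trispectrum values on the slice. This is a worst-case result, and we make no claim about typical channels.

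Many tensor problems are NP-hard on arbitrary inputs [5], but this does not cover data that follow a separation model. For such data, Auddy and Yuan [6] found a gap between statistical and computational sample sizes in instantaneous mixtures. Their result concerns a growing number of sources and a restricted class of algorithms. We know of no earlier NP-hardness result for a fixed number of exactly independent sources. Gaps in sample size were studied in learning theory in [7], and the use of graph coloring to make a model hard to fit goes back to Pitt and Valiant [8].

Section 2 fixes the model. Section 3 prepares a coloring problem. Section 4 turns it into a mixture, and then gives matching upper bounds and some consequences.

## 2. PROBLEM STATEMENT

We observe $T$ consecutive samples of the output $\mathbf x$ of an $N\times N$ filter driven by complex sources $s_j$. Its frequency response is $\mathbf W(\omega)$, with columns $\mathbf w_j(\omega)$. As in [1], $\Gamma_j^4$ is the Fourier transform of $\mathrm{Cum}[s_j(0),s_j^*(\tau_1),s_j(\tau_2),s_j^*(\tau_3)]$. Frequency integrals and measures refer to $d\omega/2\pi$. The number $N$ is fixed, and $\mathrm{poly}(\cdot)$ denotes a polynomial bound.

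Given an integer $m$ and $\gamma\in(0,1]$, we assume the following.

**H1.** The sources are independent, stationary, zero-mean, white and $m$-dependent, with unit variance and $E|s_j(0)|^8\le m$.

**H2.** The filter is FIR of order at most $m$, and $\mathbf W(\omega)$ is unitary for all $\omega$. There is no noise.

**H3.** For all $j,\omega,\omega'$, we have $K_j(\omega,\omega')\triangleq|\Gamma_j^4(-\omega,\omega,-\omega')|^2\ge\gamma^2$.

These conditions imply A1–A5 of [1], with the slice $\alpha_{\omega,\nu}\equiv-2\omega-\nu \pmod{4\pi}$.

An *equalizer* is a measurable function $\widehat{\mathbf W}(\omega)$ with unitary values. Algorithms return it in FIR or piecewise constant form. The matrix with entries
$$p_{ij}(\omega)\triangleq|(\widehat{\mathbf W}(\omega)^H\mathbf W(\omega))_{ij}|^2$$
is doubly stochastic, and $\int p_{ij}$ is the share of the power of output $i$ that comes from source $j$. We measure separation by
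$$\rho\triangleq\max_\pi\frac1N\sum_j\int p_{\pi(j)j},$$
where $\pi$ ranges over permutations. Every equalizer has $\rho\ge1/N$, and $\rho=1$ is the type-II separation of [1].

On our slice, the cross-trispectrum matrices of $\mathbf x$ are
$$\mathbf C_{l_1l_2}=\sum_j\Gamma_j^4(-\omega,\omega,-\omega')\,W_{l_1j}(\omega)W^*_{l_2j}(\omega')\,\mathbf w_j(\omega')\mathbf w_j(\omega)^H .$$
For unitary $\mathbf U,\mathbf U'$, let $\delta_{\omega,\omega'}(\mathbf U,\mathbf U')$ be the total off-diagonal energy of the matrices $\mathbf U'^H\mathbf C_{l_1l_2}\mathbf U$. Summing over $l_1$ cancels the cross terms between sources. As in [1, Lemma 1], this gives
$$\delta_{\omega,\omega'}(\mathbf U,\mathbf U')=\sum_jK_j(\omega,\omega')\Big(1-\sum_i|(\mathbf U^H\mathbf W(\omega))_{ij}|^2\,|(\mathbf U'^H\mathbf W(\omega'))_{ij}|^2\Big).\tag{1}$$
The contrast $\bar{\mathcal I}$ of [1] integrates the corresponding diagonal energy. Its maximum is $\bar{\mathcal I}_{\max}=\sum_j\iint K_j$, and its loss is
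$$\Delta\triangleq\bar{\mathcal I}_{\max}-\bar{\mathcal I}=\sum_j\iint K_j(\omega,\omega')\Big(1-\sum_ip_{ij}(\omega)p_{ij}(\omega')\Big).\tag{2}$$

A lower bound would mean little if the contrast were nearly flat. For a constant $c>0$, we call it *well conditioned* if the following holds.

**H4.** $\bar{\mathcal I}_{\max}\ge1/m$, and every equalizer satisfies $\Delta\ge c\,\bar{\mathcal I}_{\max}\,(1-\rho-m^{-c})$.

For comparison, i.i.d. sources with equal kurtoses satisfy $\Delta\ge\bar{\mathcal I}_{\max}(1-\rho)$, by (2) and Birkhoff's theorem.

## 3. A COLORING PROBLEM

We use three published results.

**F1** (Valiant and Vazirani [9]). Suppose a randomized polynomial-time algorithm finds, with inverse polynomial probability, the satisfying assignment of every Boolean formula that has exactly one. Then NP = RP.

**F2** (list decoding [10]). There are injective codes $\{0,1\}^k\to\mathbf Z_3^L$, with $L=\mathrm{poly}(k)$, that are computable in polynomial time and have the following property. Given any word, one can list in polynomial time all messages whose codewords agree with it in at least $(1/3+1/k)L$ positions.

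**F3** (assignment testers [11, Section 9], with constraints written as clauses). There is a constant $c_0>0$ and a polynomial-time map from Boolean circuits to 3-CNF formulas, in the circuit inputs and auxiliary variables, with two properties. Every accepted input extends to a satisfying assignment. Every assignment whose input part has relative Hamming distance $d$ from the accepted inputs violates at least a fraction $c_0d$ of the clauses.

Consider a set $V$ covered by ordered triples $b=(v_{b0},v_{b1},v_{b2})$ of distinct elements, with weights $\lambda_b$ summing to 1. Under a coloring $\psi:V\to\mathbf Z_3$, a triple is *rainbow* if it receives all three colors. Let $\mathrm{viol}(\psi)$ be the total weight of the other triples.

The next lemma combines known ideas: the encoding of witnesses [12, 13], the coloring gadgets of [14], and the use of probabilistically checkable proofs to obtain stable instances [15].

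**Lemma 1** *There is a constant $C$ and a polynomial-time algorithm that maps a formula of length $k$ to such a system. All weights are at least $1/\mathrm{poly}(k)$, and $L$ marked triples $b_1,\dots,b_L$ have weight at least $1/(CL)$ each.*

*Suppose that the formula has exactly one satisfying assignment, and let $y$ be its codeword (after padding to $k$ bits). Then there is a coloring $\chi$ with $\mathrm{viol}(\chi)=0$ such that:*

*(a) the colors of $b_t$ are $(y_t,y_t+1,y_t+2)$;*

*(b) for every coloring $\psi$, some permutation $\pi$ satisfies $\psi=\pi\circ\chi$ on all but a fraction $C\,\mathrm{viol}(\psi)$ of the marked triples.*

*Proof.* Build a circuit with inputs $X_{t,a}$, for $t\le L$ and $a\in\mathbf Z_3$. It accepts exactly when $X_{t,a}=1_{\{y_t=a\}}$ for the codeword $y$ of a satisfying assignment. By F2 it has polynomial size. Apply F3 to it.

Create a palette triple $(o_0,o_1,o_2)$, and suppose for now that $o_i$ has color $i$. For each variable $X$, add the triple $(X,\bar X,o_2)$. Color 1 means true and color 0 means false. To *join* two vertices means to put them in a triple with a fresh third vertex, which forces their colors to differ.

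For each clause, add triples $(e_1,e_2,e_3)$ and $(e_4,e_5,o_1)$ with fresh vertices $e_i$. Join $e_3$ to $e_4$, and join $e_1,e_2,e_5$ to the three respective literals. These triples can all be made rainbow if and only if some literal is true.

For each position $t$, add a marked triple $(v_0,v_1,v_2)$ of fresh vertices. For each $i\in\mathbf Z_3$, add a triple $(r,\bar r,o_0)$ with fresh $r,\bar r$. Join $r$ to $\bar X_{t,2-i}$ and $\bar r$ to $X_{t,2-i}$. This gives $r$ color 1 if $X_{t,2-i}$ is true, and color 2 otherwise. Then join $v_i$ to $X_{t,-i}$ and to $r$.

If the inputs at position $t$ encode $y_t$, these two neighbors of $v_i$ have colors $(1,2)$, $(0,2)$ or $(0,1)$, according as $y_t+i$ is 0, 1 or 2. So $v_i$ is forced to have color $y_t+i$. A satisfying assignment of the 3-CNF formula therefore yields $\chi$ and (a).

The *gadget* of a clause or position consists of its own triples, those of its variables, and the palette. It has bounded size. Choose with equal probability a uniform clause or a uniform position, and then a uniform triple of its gadget. Let $\lambda_b$ be the probability of obtaining $b$. The weight bounds follow.

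To prove (b), we may assume that the palette is rainbow under $\psi$, since its weight is bounded below. Rename the colors so that $\psi(o_i)=i$, and declare $X$ true when $\psi(X)=1$. A fraction $O(\mathrm{viol}(\psi))$ of the gadgets of each kind contain a non-rainbow triple. This bounds the fraction of violated clauses and hence, by F3, the fraction of wrong inputs. At every position with correct inputs and an entirely rainbow gadget, $\psi=\chi$ on the marked triple. □

## 4. CONNECTIONS WITH SOURCE SEPARATION

### 4.1. Main result

**Proposition 1** *There is a constant $c>0$ with the following property. Let $N=3$ and $0<\gamma=\gamma(m)\le1/m$. Consider a randomized algorithm that runs in time $\mathrm{poly}(m)$ and uses $T\le c\gamma^{-2}$ samples. Suppose that, for all large $m$ and every mixture satisfying H1–H4, it returns with probability at least $1/2$ an equalizer such that*
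$$\max_{i,j}\int p_{ij}\ge\frac13+m^{-c}.\tag{3}$$
*Then NP = RP.*

*Proof.* Each vertex will be a stream of symbols, each triple a frequency band, and each color a source. We index sensors, sources and outputs by $\mathbf Z_3$.

Apply Lemma 1 to a uniquely satisfiable formula of large length $k$. Let $n=k^D$, where the integer constant $D\ge2$ is large enough that all $\lambda_b\ge1/n$. There are then at most $n$ triples. Set
$$M=n^7,\qquad m=5M,\qquad\sigma=\frac1{16n^2},\qquad d_v=\sum_{b\ni v}\lambda_b .$$
Note that $\sum_vd_v=3$. We write $\approx$ for equality up to $\mathrm{poly}(n)e^{-4n}$, uniformly in frequency.

*Step 1: the bands.* Partition the frequency circle into arcs $I_b$ of measure $\ell_b$. The marked arcs share a total measure $1-1/n$ equally, and the others share $1/n$ equally. Thus $\ell_b\ge n^{-2}$.

Let $I_b^r$ be $I_b$ with measure $rn^{-3}$ removed at each end, and call $I_b^3$ its *core*. The core has measure at least $(1-6/n)\ell_b$. The marked cores cover all but $2/n$ of the circle.

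Let $F(\omega)$ be proportional to $\cos^{2M}(\omega/2)$, with $\int F=1$. It is a nonnegative trigonometric polynomial of degree $M$. Its mass outside $|\omega|\le2\pi n^{-3}$ is at most $(2M+1)e^{-\pi^2n}\le e^{-8n}$. Hence $\phi_b=F*1_{I_b^2}$ takes values in $[0,1]$, with $\phi_b\approx1$ on the core and $\phi_b\approx0$ outside $I_b^1$.

With $\mathbf e_i$ the coordinate vectors, define
$$\mathbf h_v=\sum_{(b,i):\,v_{bi}=v}a_{bv}\,\phi_b\,\mathbf e_i,\qquad a_{bv}=\Big(\frac{\sigma\lambda_b}{\ell_b\sqrt{d_v}}\Big)^{1/4}.\tag{4}$$
Since $\lambda_b\le d_v\le1$, we have $(\sigma/n)^{1/4}\le a_{bv}\le1/2$. On each arc only three of these filters are non-negligible, and they use different sensors. Therefore
$$\sum_v\mathbf h_v\mathbf h_v^H\preceq\tfrac13\mathbf I.\tag{5}$$
Nothing so far depends on $\chi$.

*Step 2: the mixture.* On $I_b$, we want source $\chi(v_{bi})$ to reach sensor $i$. Write this permutation as $(01)^{\epsilon_1}(12)^{\epsilon_2}(01)^{\epsilon_3}$, with exponents in $\{0,1\}$ depending on $b$.

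For each factor, let $\beta$ be the convolution of $F$ with the indicator of the arcs where its exponent is 1. The Fejér–Riesz theorem gives causal filters $G,H$ of order at most $M$ with $|G|^2=1-\beta$ and $|H|^2=\beta$. Let the unitary matrix
$$\begin{pmatrix}G&-e^{-\imath M\omega}H^*\\H&e^{-\imath M\omega}G^*\end{pmatrix}$$
act on the two coordinates of that factor. The product $\mathbf W$ of the three resulting filters satisfies H2. On $I_b^1$, its column $\chi(v_{bi})$ is $\approx\mathbf e_i$ up to a phase.

Put $f_v=\mathbf w_{\chi(v)}^H\mathbf h_v$. This is a scalar FIR filter whose taps span at most $m$ lags. Since $\mathbf h_v\approx0$ outside the arcs $I_b^1$, we have at every frequency
$$\mathbf w_{\chi(v)}f_v\approx\mathbf h_v,\qquad|f_v|\approx\sum_{b\ni v}a_{bv}\phi_b.\tag{6}$$
The sources are
$$s_j=\sum_{v:\,\chi(v)=j}f_v*u_v+g_j+\zeta_j,$$
where $*$ now denotes filtering and the following sequences are mutually independent:

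- $u_v$ is i.i.d. QPSK, uniform on $(\pm1\pm\imath)/\sqrt2$.
- $g_j$ is circular Gaussian with spectrum $\frac12-\sum_{\chi(v)=j}|f_v|^2$, which is positive by (5).
- $\zeta_j$ is i.i.d. Each sample is a QPSK symbol of amplitude $\gamma^{1/4}$ plus an independent circular Gaussian of variance $\frac12-\sqrt\gamma$.

These sources are independent, white and $m$-dependent, with unit variance. Khintchine's inequality bounds their eighth moments by a constant, so H1 holds. As QPSK has fourth cumulant $-1$,
$$\Gamma_j^4(-\omega,\omega,-\omega')=-\gamma-\sum_{\chi(v)=j}|f_v(\omega)|^2|f_v(\omega')|^2,\tag{7}$$
which gives H3.

*Step 3: the contrast is well conditioned.* Distinct vertices of the same color share no triple, so $f_vf_{v'}\approx0$ for them. By (4) and (6), $\int|f_v|^4=(1+O(1/n))\sigma\sqrt{d_v}$. Since $\gamma=o(\sigma)$, (7) yields
$$\bar{\mathcal I}_{\max}=(3+o(1))\sigma^2\ge1/m.\tag{8}$$

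Fix an equalizer. For $v\in b$, let $q_{bv}(i)$ be the mean of $p_{i\chi(v)}$ over the core of $I_b$. Both $q_{bv}$ and $q_v=d_v^{-1}\sum_{b\ni v}\lambda_bq_{bv}$ are probability vectors. By (7),
$$K_j(\omega,\omega')\ge\sum_{\chi(v)=j}|f_v(\omega)|^4|f_v(\omega')|^4 .$$
Restricting the nonnegative integrand of (2) to the cores therefore gives
$$\Delta\ge\frac{\sigma^2}2\sum_v\sum_{b,b'\ni v}\frac{\lambda_b\lambda_{b'}}{d_v}\big(1-\langle q_{bv},q_{b'v}\rangle\big)=\frac{\sigma^2}2\sum_vd_v\big(1-\|q_v\|^2\big).$$
Let $\psi(v)$ index a largest entry of $q_v$, so that $\|q_v\|^2\le q_v(\psi(v))$. Then
$$\Delta\ge\frac{\sigma^2}2R,\qquad R\triangleq\sum_b\lambda_bR_b,\qquad R_b\triangleq\sum_{v\in b}\big(1-q_{bv}(\psi(v))\big).\tag{9}$$

The three vectors $q_{bv}$, $v\in b$, are the columns of a doubly stochastic matrix. Hence $R_b\ge1$ whenever $\psi$ repeats a color on $b$, and so $\mathrm{viol}(\psi)\le R$.

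By Lemma 1(b), $\psi=\pi\circ\chi$ on all but a fraction $CR$ of the marked triples. On the core of a triple where they agree, the mean of $1-\frac13\sum_jp_{\pi(j)j}$ is $R_b/3$. Using $\lambda_{b_t}\ge1/(CL)$, we get
$$1-\rho\le\frac2n+CR+\frac1{3L}\sum_tR_{b_t}\le\frac2n+2CR.$$
With (8) and (9), this gives $\Delta\ge\bar{\mathcal I}_{\max}(1-\rho-2/n)/(16C)$. Choose $c<\min\{1/(16C),1/(7D)\}$. Then $m^{-c}\ge4/k\ge2/n$ for large $k$, and H4 holds.

*Step 4: the observations can be simulated without $\chi$.* Consider
$$\mathbf x'=\sum_v\mathbf h_v*u_v+\mathbf g',$$
where $\mathbf g'$ is an independent circular Gaussian process with spectrum $\mathbf I-\sum_v\mathbf h_v\mathbf h_v^H$. We compare $T$ samples of $\mathbf x$ and $\mathbf x'$ in two stages.

First replace each $\zeta_j$ by white circular Gaussian noise of variance $1/2$. After normalization, the real and imaginary parts of a sample of $\zeta_j$ are independent copies of $\pm\sqrt\tau+\sqrt{1-\tau}\,Z$. Here the sign is uniform, $Z$ is standard normal and $\tau=2\sqrt\gamma$. A Gaussian integral shows that the $\chi^2$-divergence of this law from the standard normal is
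$$(1-\tau^2)^{-1/2}\,e^{-\tau^2/(1-\tau^2)}\cosh\frac{\tau}{1-\tau^2}-1=O(\tau^4)=O(\gamma^2).$$
At most $6(T+m)$ such variables affect the record. By additivity of relative entropy and Pinsker's inequality, the replacement costs $O(\gamma\sqrt{T+m})=O(\sqrt{c+1/m})$ in total variation. We decrease $c$ so that this is at most $1/8$.

After the replacement, the observations have the same form as $\mathbf x'$, with $\mathbf w_{\chi(v)}f_v$ in place of $\mathbf h_v$. Given all the $u_v$, both records are Gaussian, with covariance matrices $\succeq\mathbf I/2$. By (6), their means and covariances agree entrywise up to $\approx0$. Since $T\le\mathrm{poly}(n)$, their relative entropy is $o(1)$, uniformly in the symbols.

A record of $\mathbf x'$ can be generated from the formula alone in polynomial time, to any polynomial number of bits. The conditional Gaussian coordinates have bounded densities, so enough working precision changes the law of the bits read by the algorithm by $o(1)$. On this simulated record, the algorithm thus achieves (3) for the filter $\mathbf W$ of Step 2 with probability at least $1/4$.

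*Step 5: decoding.* Suppose that the pair $(i,j)$ achieves (3). For each $t$, draw $z_t\in\mathbf Z_3$, giving $z$ a probability equal to the mean of $|\widehat W_{zi}|^2$ over the core of $I_{b_t}$.

By Lemma 1(a), source $j$ reaches sensor $j-y_t$ on that core. So the probability that $j-z_t=y_t$ is $\approx$ the mean of $p_{ij}$ there. The marked cores have equal measure and miss at most $2/n$ of the circle, while $m^{-c}\ge4/k$. The word $(j-z_t)_t$ therefore agrees with $y$ on an expected fraction at least $1/3+2/k$ of the positions. With probability at least $1/k$, the agreement is at least $1/3+1/k$.

Apply F2 for all nine pairs $(i,j)$, and test each listed assignment. This finds the satisfying assignment with probability at least $1/(4k)$, and F1 concludes the proof. □

In these mixtures, $\widehat{\mathbf W}=\mathbf I$ already separates the sources on every arc $I_b^1$, up to a negligible error and a permutation depending on $b$. The whole difficulty lies in aligning these permutations.

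### 4.2. Matching upper bounds

Proposition 1 fails if one allows unlimited time, only two sources, or somewhat more samples.

**Proposition 2** *Assume H1–H3 and let $0<\varepsilon<1$. Each of the following guarantees holds with probability at least $0.9$.*

*(i) With $\mathrm{poly}(m/\varepsilon)$ samples, every equalizer that maximizes the empirical contrast to within $\varepsilon/6$ has $\Delta\le\varepsilon$.*

*(ii) If $N=2$, an equalizer with $\Delta\le\varepsilon$ can be computed with $\mathrm{poly}(m/\varepsilon)$ samples and time.*

*(iii) For any fixed $N$, an equalizer with $\rho\ge1-\varepsilon$ can be computed from $\mathrm{poly}(m/\varepsilon)\,\gamma^{-2}$ samples in time $\mathrm{poly}(m/(\varepsilon\gamma))$.*

*The bounds in (i) and (ii) do not depend on $\gamma$.*

*Proof.* The observations are $2m$-dependent, so their fourth cumulants vanish unless all lags are at most $6m$. Estimate the remaining cumulants from sample moments of orders 2 and 4. By H1 and H2, each sample moment has variance at most $\mathrm{poly}(m)/T$.

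By Chebyshev's inequality and a union bound, $\mathrm{poly}(m)\theta^{-2}$ samples then give the cross-trispectrum tensor to within $\theta\le1$ in Euclidean norm, at all frequencies, with probability $0.9$. Now $\sqrt\delta$ is the norm of an orthogonal projection of this tensor. Its estimate thus satisfies
$$\big|\sqrt{\hat\delta}-\sqrt\delta\big|\le\theta\quad\text{for all }\omega,\omega',\mathbf U,\mathbf U'.\tag{10}$$
Moreover, $\mathbf W$, $\delta$ and $\sqrt\delta$ are bounded and Lipschitz in all their arguments, with constants $\mathrm{poly}(m)$. In (ii) and (iii) it therefore suffices to work on a grid of $\mathrm{poly}(m/\varepsilon)$ frequencies and return a piecewise constant equalizer.

(i) Take $\theta^2=\varepsilon/6$. By (10), the true filter has empirical loss at most $\theta^2$, so a near-maximizer has empirical loss at most $2\theta^2$. Applying (10) again gives $\Delta\le(1+\sqrt2)^2\theta^2\le\varepsilon$.

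(ii) Let $\mathbf z(\mathbf U)\in\mathbf R^3$ hold the coordinates of $\mathbf U\,\mathrm{diag}(1,-1)\mathbf U^H$ in the Pauli basis. This map is onto the unit sphere. Write $\mathbf z_\omega=\mathbf z(\mathbf W(\omega))$ and $K=K_1+K_2$. Then (1) becomes
$$\delta=\tfrac12\big(K-\mathbf z(\mathbf U)^T\mathbf Q\,\mathbf z(\mathbf U')\big),\qquad\mathbf Q=K\,\mathbf z_\omega\mathbf z_{\omega'}^T .$$
Each entry of $\mathbf Q$ is a difference of two values of $\delta$. So $\mathbf Q$ can be estimated to within $\theta'=\mathrm{poly}(m)\theta$.

Join two grid frequencies when the estimate has norm at least $\varepsilon/4$. Its leading singular vectors then give $\mathbf z_\omega$ and $\mathbf z_{\omega'}$, up to a common sign and an error $O(\theta'/\varepsilon)$. Keep one such vector at each non-isolated frequency, and choose arbitrarily elsewhere. Each edge reveals whether the signs at its ends agree, so a spanning forest makes the sign constant on each component.

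On edges we now have $\delta=O(K\theta'/\varepsilon)$. On all other pairs, $\delta\le K\le\varepsilon/4+\theta'$. Taking $\theta=\varepsilon^2/\mathrm{poly}(m)$ proves (ii).

(iii) Let $\eta=\varepsilon/100$ and $\theta=\gamma\sqrt\eta/3$. For each grid frequency $\omega$, minimize $\hat\delta_{\omega,0}$ over a net of unitary pairs with mesh $\theta/\mathrm{poly}(m)$. The net has size $\mathrm{poly}(m/\theta)$ and contains a pair with $\sqrt\delta\le\theta$. By (10), the minimizer $(\mathbf U,\mathbf U')$ has $\sqrt\delta\le3\theta$.

By H3, each bracket in (1) is then at most $\eta$. Hence some permutation $\pi_\omega$ satisfies, for all $j$,
$$|(\mathbf U'^H\mathbf W(0))_{\pi_\omega(j)j}|^2\ge1-\eta,\qquad|(\mathbf U^H\mathbf W(\omega))_{\pi_\omega(j)j}|^2\ge1-2\eta .$$
All the matrices $\mathbf U'$ approximate the same basis $\mathbf W(0)$, so their columns can be matched by the moduli of their inner products. Reordering the columns of each $\mathbf U$ accordingly makes $\pi_\omega$ independent of $\omega$, which proves (iii). □

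### 4.3. Specific cases

Here we assume $N=3$, H1–H4 with the constant $c$ of Proposition 1, and NP ≠ RP.

#### 4.3.1. Small trispectra

Let $\gamma=m^{-A}$ for a constant $A\ge1$. By Proposition 2(i) and H4, contrast maximization reaches $\rho\ge1-2m^{-c}$ from $m^B$ samples, where $B$ does not depend on $A$. Polynomial-time separation requires more than $c\,m^{2A}$ samples in the worst case, and $m^{2A+O(1)}$ samples suffice. The gap can thus be any power of $m$.

For $\gamma=2^{-m}$, the sample restriction in Proposition 1 is automatic. Then no polynomial-time algorithm separates all these mixtures, although they all satisfy A1–A5.

#### 4.3.2. Approximate maximization

By H4, $\bar{\mathcal I}\ge(1-c/2)\bar{\mathcal I}_{\max}$ implies $\rho\ge1/2-m^{-c}$, and hence (3) for large $m$. So no algorithm within the time and sample limits of Proposition 1 can guarantee even this fixed fraction of the maximum.

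#### 4.3.3. Other criteria

Proposition 1 applies to every algorithm, whichever slice, cumulant order or likelihood it uses. The statistical guarantee also extends to the contrast integrated over all three frequencies [1, Section 4.2.1].

Indeed, its loss $\Delta'$ is given by (2) with $K_j$ replaced by the mean over $\mu$ of $|\Gamma_j^4(-\omega,\mu,\omega-\omega'-\mu)|^2$. This trispectrum is a trigonometric polynomial of degree at most $3m$ in $\mu$. The Cauchy–Schwarz inequality at $\mu=\omega$ gives $\Delta\le(6m+1)\Delta'$. The proof of Proposition 2(i) applies unchanged to $\Delta'$, so this contrast too nearly separates the sources from $\mathrm{poly}(m)$ samples.
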